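# Synergistic Mechanisms Are Always Faithful: Implications for Relational Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee and Honavar (2015) showed that the abstract ground graph of a relational causal model (RCM) is not complete for relational *d*-separation. Their analysis, like the learning algorithms for RCMs, assumes that the distribution of each ground graph is faithful to it. The usual measure-zero justification of faithfulness does not apply to an RCM, whose items share their parameters. We prove a sufficient condition for faithfulness that has no exceptional parameter values. A binary Bayesian network is faithful whenever each probability $p(Z_i=1\mid\text{parents})$ lies in $(0,1)$, is strictly increasing, and is log-supermodular. A corresponding condition covers all finite ordered domains. In particular, every leaky noisy-OR network with parameters in $(0,1)$ is faithful. Hence one explicit parametrization of any finite-valued RCM is faithful on all skeletons, and relational *d*-separation is complete for conditional independence. We also determine which monotone, size-aware aggregators of binary attributes permit faithfulness in every RCM. For binary mechanisms that satisfy the inequalities with a margin, we bound the conditional covariance from below independently of the size of the skeleton.

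## 1 INTRODUCTION

Constraint-based causal discovery reads the structure of a graph from the conditional independence (CI) relations of a distribution. This requires *faithfulness*: every CI relation must come from a *d*-separation. For discrete and for linear Gaussian Bayesian networks, the unfaithful parameters have measure zero (Meek, 1995; Spirtes et al., 2000), and Boeken et al. (2024) obtained typicality results for much wider classes. Such results do not tell us whether a given network is faithful, and nearly unfaithful parameters can be plentiful (Uhler et al., 2013).

The relational causal model (RCM; Maier et al., 2010) describes causal relationships among interconnected entities. It yields one Bayesian network, the *ground graph*, for each arrangement of entities, or *skeleton*. Maier et al. (2013a) defined *relational d-separation* as *d*-separation in all ground graphs, and proposed to compute it on an *abstract ground graph* (AGG). Lee and Honavar (2015) distinguished three links: from distributions to ground graphs, from ground graphs to the RCM, and from the RCM to its AGG. They showed that the last link loses independence relations. Faithfulness at the first link is an assumption there, as it is throughout relational causal discovery (Maier et al., 2013b; Lee and Honavar, 2016; Negro et al., 2025).

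**Motivation and Contributions.** The classical arguments for the first link select one *d*-connecting path and switch off the other edges. An RCM does not allow this, because all instances of an attribute class share one mechanism. The difficulty is real: with shared parameters, a Gaussian model may contain no faithful distribution (Boege et al., 2024). Aghamov et al. (2025) point out the corresponding difficulty for dynamic Bayesian networks, and Rückschloß and Weitkämper (2023) prove completeness for a fragment of probabilistic logic programs.

Faithfulness without exceptional parameters is known for positive distributions on *undirected* graphs, in the cases of binary trees (Becker et al., 2000) and of total positivity (Fallat et al., 2017). Total positivity of the joint distribution rules out explaining away, so it does not cover even a single noisy-OR collider. We instead impose a condition on each mechanism separately, which we call *synergy*. Our contributions are:

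1. Every synergistic Bayesian network is faithful, whatever its graph (Theorem 1).
2. Consequently, relational *d*-separation is complete for CI in finite-valued RCMs, and one parametrization witnesses this for all queries (Corollary 2).
3. For RCMs given by tables over aggregates, we identify aggregators under which almost all tables are faithful and aggregators under which none need be (Theorem 2).
4. Under a quantitative form of synergy, dependence has a lower bound that does not deteriorate as the skeleton grows (Theorem 3).

## 2 PRELIMINARIES

All graphs, skeletons and domains are finite. A variable $Z_i$ takes values in $\{0,\dots,K_i\}$ with $K_i\ge1$. Every vertex counts as its own ancestor. A path in a directed acyclic graph is *d-connecting* given $W$ if all its colliders are ancestors of $W$ and none of its other vertices is in $W$. In a Bayesian network, *d*-separation implies CI (Pearl, 1988). The network is *faithful* if the converse also holds. It suffices to check the converse for pairs of vertices, since *d*-connected sets contain a *d*-connected pair.

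### 2.1 RELATIONAL CAUSAL MODEL

We use the notation of Lee and Honavar (2015). A *schema* $\mathcal S$ lists entity classes, relationship classes, their attribute classes, and cardinality constraints. A *skeleton* $\sigma$ is an instance of it. A *relational path* $P$ assigns to a base item $o$ a *terminal set* $P|_o$ of items. Our results hold under both bridge burning and path semantics.

An RCM structure $\mathcal M=\langle\mathcal S,\mathbf D\rangle$ has a set $\mathbf D$ of dependencies $P.X\to[I].Y$ that is acyclic on attribute classes. Its ground graph $GG_{\mathcal M\sigma}$ has an edge $j.X\to i.Y$ whenever $j\in P|_i$ for such a dependency. The parameters $\Theta$ give one *mechanism* for each attribute class $Y$: a distribution of $i.Y$ given one multiset of values for each dependency of $Y$. This defines a Bayesian network $p_{\Theta\sigma}$ on $GG_{\mathcal M\sigma}$.

**Definition 1.** Let $\mathbf U,\mathbf V,\mathbf W$ be sets of relational variables with a common perspective. Write $(\mathbf U\perp\mathbf V\mid\mathbf W)_{\mathcal M}$ if, for every $\sigma$ and base item $o$, the sets $\mathbf U|_o$ and $\mathbf V|_o$ are *d*-separated by $\mathbf W|_o$. Write $(\mathbf U\perp\mathbf V\mid\mathbf W)_{\Theta}$ if they are conditionally independent in $p_{\Theta\sigma}$ for every $\sigma$ and $o$.

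Terminal sets can overlap. We remove $\mathbf W|_o$ from the other two sets, and regard them as *d*-connected if they still intersect.

### 2.2 LOG-SUPERMODULAR FUNCTIONS

Let $\varphi$ be a positive function of several variables. For points $b,c$, put $a=b\wedge c$ and $d=b\vee c$, the coordinatewise minimum and maximum. The *cross ratio* of $\varphi$ at these points is
$$\operatorname{cr}(\varphi)=\frac{\varphi(a)\varphi(d)}{\varphi(b)\varphi(c)} .$$
It is *elementary in* $j,k$ if $b$ and $c$ arise from $d$ by lowering $z_j$ and $z_k$, respectively, by one. The function is *log-supermodular* if all its cross ratios, or equivalently all elementary ones, are at least 1.

Let $\mathcal F$ be the class of positive, nondecreasing, log-supermodular functions. It is closed under taking products, fixing variables, and identifying variables with the same domain.

Variables $j,k$ *interact* in $\varphi\in\mathcal F$ if some elementary cross ratio in $j,k$ exceeds 1. We say that $\varphi$ *splits* along a partition $(V_1,V_2)$ of its variables if $\varphi=\varphi_1(z_{V_1})\varphi_2(z_{V_2})$. The factors can then be taken in $\mathcal F$. Write $\mathbf 0$ and $\mathbf K$ for the least and greatest assignments to a block of variables. We use three facts about $\varphi\in\mathcal F$.

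- **(F1)** The following are equivalent: $\varphi$ splits along $(V_1,V_2)$; no variable of $V_1$ interacts with one of $V_2$; and $\varphi(\mathbf 0,\mathbf 0)\varphi(\mathbf K,\mathbf K)=\varphi(\mathbf 0,\mathbf K)\varphi(\mathbf K,\mathbf 0)$. Indeed, along any maximal chains in the two blocks, this last cross ratio is a product of elementary ones.
- **(F2)** $\varphi$ does not depend on $V_2$ if and only if $\varphi(\mathbf K,\mathbf 0)=\varphi(\mathbf K,\mathbf K)$. Indeed, $\varphi(z,\mathbf K)/\varphi(z,\mathbf 0)$ is at least 1 and nondecreasing in $z$.
- **(F3)** A product of members of $\mathcal F$ depends on a variable if and only if some factor does. The same holds for interaction between two variables.

## 3 FAITHFULNESS OF SYNERGISTIC NETWORKS

### 3.1 SYNERGISTIC MECHANISMS

A mechanism with full support is determined by its continuation ratios
$$f_{i,t}(z_{\mathrm{pa}(i)})=p\big(Z_i\ge t\mid Z_i\ge t-1,\ z_{\mathrm{pa}(i)}\big),\qquad 1\le t\le K_i .$$
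A binary variable has only one, namely $f_i=p(Z_i=1\mid z_{\mathrm{pa}(i)})$.

**Definition 2 (Synergy).** A mechanism is *synergistic* if every $f_{i,t}$ belongs to $\mathcal F$ and takes values in $(0,1)$, and $f_{i,1}$ is strictly increasing in each parent for all values of the other parents. A network is synergistic if all its mechanisms are.

For binary variables this means positive influences and nonnegative *product synergy* for the outcome 1, in the terminology of Wellman and Henrion (1993). Synergistic tables have nonempty interior among all tables: for small $\varepsilon$, the choice $f_{i,t}=\varepsilon\exp((\sum_j z_j)^2)$ satisfies all the elementary inequalities strictly.

**Example 1.** A leaky noisy-OR gate has $p(X_i=0\mid x)=q_i\prod_{j\in\mathrm{pa}(i)}q_{ji}^{\,x_j}$. If all its parameters lie in $(0,1)$, it is synergistic in the variables $Z=1-X$, with all cross ratios equal to 1.

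**Theorem 1.** *Every synergistic Bayesian network is faithful. More precisely, let $u\ne v$ lie outside $W$ and be d-connected given $W$. Then there is an assignment $y$ with $y_w\in\{0,K_w\}$ for all $w\in W$ such that*
$$(-1)^m\operatorname{Cov}(Z_u,Z_v\mid Z_W=y)>0,\qquad m=|\{w:y_w=0\}| .$$

**Corollary 1.** *Every leaky noisy-OR network with parameters in $(0,1)$ is faithful. In particular, the rule $p(X_i=0\mid k\text{ parents equal }1)=2^{-k-1}$ is faithful on every directed acyclic graph.*

The proof has two parts. We first show that observing greatest values creates only nonnegative dependence, and we determine when that dependence vanishes. We then observe the value 0 only at vertices that are indispensable for connecting $u$ to $v$. The covariance factorizes at these vertices, so nothing can cancel.

### 3.2 A CORRELATION INEQUALITY AND ITS EQUALITY CASE

Summing out a variable preserves log-supermodularity (Karlin and Rinott, 1980). That fact is not enough here, because the factor $1-f_i$ need not be log-supermodular. The next lemma uses monotonicity to overcome this. Subscripts $a,b,c,d$ denote values at the four points of a cross ratio.

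**Lemma 1.** *Let $g(z,y)\in\mathcal F$ with $y$ binary, and let $f(z)\in\mathcal F$ with $f<1$. Put*
$$g_y=g(\cdot,y),\qquad r=g_1/g_0-1,\qquad \rho=fr,\qquad \tilde g=(1-f)g_0+fg_1=g_0(1+\rho).$$
*Then*
$$\operatorname{cr}(\tilde g)\ \ge\ \min\{\operatorname{cr}(g_0),\operatorname{cr}(g_1)\}\left(1+\frac{(1-f_d)(\rho_d-\rho_b)(\rho_d-\rho_c)}{f_d(1+r_d)(1+\rho_b)(1+\rho_c)}\right). \tag{1}$$
*Moreover, $\operatorname{cr}(\tilde g)=1$ implies $\operatorname{cr}(g_0)=1$.*

*Proof.* See Appendix. ∎

**Lemma 2 (Elimination).** *Let $g(z,y)\in\mathcal F$ depend on $y\in\{0,\dots,K\}$. Given $z$, let $Y$ have continuation ratios $f_1,\dots,f_K\in\mathcal F$, all less than 1. Put $\tilde g(z)=E[g(z,Y)\mid z]$. Then:*

*(a) $\tilde g\in\mathcal F$.*

*(b) $\tilde g$ depends on every variable $z_j$ on which $g$ or $f_1$ depends.*

*(c) If $\tilde g$ splits along $(V_1,V_2)$, then, after possibly exchanging the two sets, $g$ splits along $(V_1\cup\{y\},V_2)$ and $f_1$ does not depend on $V_2$.*

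*Proof.* See Appendix. ∎

**Lemma 3.** *Consider a network on a vertex set $V$ in which all continuation ratios belong to $\mathcal F$ and are less than 1, and each $f_{i,1}$ depends on every parent of $i$. Let $g,A,B\in\mathcal F$, and suppose that every vertex is an ancestor of a variable on which $gAB$ depends. Then*
$$E[g]\,E[gAB]\ \ge\ E[gA]\,E[gB].$$
*If equality holds, there is a partition $(V_1,V_2)$ of $V$ such that no edge joins $V_1$ to $V_2$, $g$ splits along it, $A$ depends only on $V_1$, and $B$ depends only on $V_2$.*

*Proof.* Rescale so that $A,B\ge1$. With two new binary variables $\alpha,\alpha'$, the function $g^*=gA^{\alpha}B^{\alpha'}$ belongs to $\mathcal F$. Starting from $g^*$, average out the vertices in reverse topological order, each under its own mechanism.

By Lemma 2(b) and the assumption on ancestors, the current function depends on each vertex when that vertex is eliminated. By Lemma 2(a), the final function $(\alpha,\alpha')\mapsto E[gA^\alpha B^{\alpha'}]$ belongs to $\mathcal F$. This is the inequality.

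Equality says that the final function splits along $(\{\alpha\},\{\alpha'\})$. Undo the eliminations one at a time. Lemma 2(c) places each restored vertex on a side that contains all its parents, and the restored function still splits. In the end $g^*$ splits along $(V_1\cup\{\alpha\},V_2\cup\{\alpha'\})$, and no edge crosses. Setting $\alpha=\alpha'=0$ shows that $g$ splits. Taking ratios in $\alpha$ and in $\alpha'$ gives the statements about $A$ and $B$. ∎

A noisy-OR network is a directed percolation model. In that setting, nonnegative correlation given the absence of connections is due to van den Berg and Kahn (2001) and van den Berg et al. (2006). For faithfulness we need the equality case.

### 3.3 PROOF OF THEOREM 1

Discard all vertices that are not ancestors of $\{u,v\}\cup W$. Call the remaining vertices outside $W$ *free*, and let $H$ be the set of free vertices. For $w\in W$ put
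$$\ell_w=p(Z_w=K_w\mid z_{\mathrm{pa}(w)})=\prod_t f_{w,t}\in\mathcal F .$$

**Choosing the assignment.** Form an undirected graph on $H\cup W$ from all edges whose tail is free. The neighbors of $w\in W$ are then its free parents. A *d*-connecting path lies in this graph, so $u$ and $v$ are connected.

Go through $W$ in topological order. When $w$ is reached, its parents in $W$ already have values, so $\ell_w$ is a function of its free parents. To *dissolve* $w$ means to delete it and to join every two free parents that interact in $\ell_w$.

- If $u$ and $v$ would stay connected, dissolve $w$ and set $y_w=K_w$.
- Otherwise keep $w$ and set $y_w=0$.

From now on, all parents in $W$ are fixed at $y$. Let $\Gamma$ be the final graph. It connects $u$ to $v$. Dissolving a vertex never connects vertices that were disconnected, and dissolving different vertices commutes. Hence dissolving any kept vertex in $\Gamma$ disconnects $u$ from $v$.

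**Dividing the free vertices into blocks.** Take a simple path $\pi$ from $u$ to $v$ in $\Gamma$. It visits all kept vertices, say in the order $w_1,\dots,w_m$. Let $L_t$ be the set of free vertices reachable from $u$ after $w_t$ is dissolved in $\Gamma$. Put $L_0=\emptyset$ and $L_{m+1}=H$.

After $w_t$ is dissolved, $w_s$ is still connected to $u$ if $s<t$, and to $v$ if $s>t$. So the free parents of $w_s$ all lie inside $L_t$ if $s<t$, and all lie outside $L_t$ if $s>t$.

Also $L_t\subseteq L_{t+1}$. For $1\le t<m$, a path that witnesses membership in $L_t$ avoids $w_{t+1}$, and each edge on it created by dissolving $w_t$ can be rerouted through $w_t$.

Put $H_t=L_{t+1}\setminus L_t$ for $0\le t\le m$. Then:

1. $u\in H_0$ and $v\in H_m$.
2. No edge of $\Gamma$ joins free vertices of different blocks.
3. The free parents of $w_t$ lie in $H_{t-1}\cup H_t$, and parents in different blocks do not interact in $\ell_{w_t}$.
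4. Deleting the kept vertices cuts $\pi$ into nonempty segments $\pi_0,\dots,\pi_m$ with $\pi_t\subseteq H_t$.

**Factorizing the covariance.** Let $E$ denote expectation in the network on $H$ formed by the mechanisms of the free vertices. By property 2, the blocks are independent in this network. By property 2 and (F1), the product of $\ell_w$ over all dissolved $w$ equals $\prod_t g_t(z_{H_t})$ with $g_t\in\mathcal F$. By property 3, (F1) and (F3),
$$f_{w_t,1}=B_{t-1}(z_{H_{t-1}})\,A_t(z_{H_t})\qquad(1\le t\le m)$$
with both factors in $\mathcal F$. Thus the observation $Z_{w_t}=0$ contributes the factor $1-B_{t-1}A_t$ to the joint distribution.

Put $A_0=1+z_u$ and $B_m=1+z_v$. Define $2\times2$ matrices, indexed by $\alpha,\alpha'\in\{0,1\}$, by
$$(M_t)_{\alpha\alpha'}=E\big[g_tA_t^{\alpha}B_t^{\alpha'}\big],\qquad N_{\alpha\alpha'}=\sum_{z_H}A_0^{\alpha}B_m^{\alpha'}\,p(z_H,y).$$
Expanding $\prod_t(1-B_{t-1}A_t)$ gives $N=M_0JM_1J\cdots JM_m$, where $J=\operatorname{diag}(1,-1)$. Taking determinants,
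$$p(Z_W=y)^2\operatorname{Cov}(Z_u,Z_v\mid Z_W=y)=(-1)^m\prod_{t=0}^m\det M_t. \tag{2}$$

**Each determinant is positive.** By strict monotonicity, every $f_{i,1}$ still depends on all free parents of $i$ after the parents in $W$ are fixed. Each vertex of $H_t$ has a directed path within $H$ to $u$, to $v$, or to a free parent of a vertex in $W$. This path stays in $H_t$, and $g_tA_tB_t$ depends on its last vertex. So Lemma 3 applies to $H_t$ and gives $\det M_t\ge0$.

Suppose that $\det M_t=0$, and take the partition $(V_1,V_2)$ from Lemma 3. The function $A_t$ depends on the first vertex of $\pi_t$, which therefore lies in $V_1$. Likewise the last vertex lies in $V_2$. But each edge of $\pi_t$ is either an edge of the network or, by (F3), an interaction in $g_t$. Neither kind can cross the partition, a contradiction.

Hence every $\det M_t$ is positive, and (2) proves the theorem. ∎

### 3.4 COUNTEREXAMPLES

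Monotonicity, log-supermodularity and strictness are each needed. In the following examples all variables are binary and all roots are fair coins.

**Example 2 (Without monotonicity).** Let $p(x{=}1\mid u)=2^u/4$ and $p(v{=}1\mid u,x)=\frac3{10}(\frac56)^u2^x$. All cross ratios equal 1. Yet $p(v{=}1\mid u)=3/8$ for both values of $u$.

**Example 3 (Without log-supermodularity).** Let $p(v{=}1\mid u)$ be $\frac12,\frac{10}{19}$ for $u=0,1$. Let $p(w{=}1\mid u,v)$ be $\frac12,\frac23,\frac45$ for $u+v=0,1,2$. Both mechanisms are strictly increasing. The odds ratio of $u$ and $v$ is $10/9$, and observing either value of $w$ multiplies it by $9/10$. So the adjacent vertices $u,v$ are independent given $w$.

**Example 4 (Without strictness).** Let $p(w{=}1\mid u,x)=2^{u+x}/8$ and $p(v{=}1\mid x,w)=(1+xw)/4$. Both belong to $\mathcal F$ and depend on both parents. Given $w=1$, the roots $u,x$ are independent. Given $w=0$, the vertex $v$ ignores $x$. So $u,v$ are independent given $w$, although the path $u\to w\leftarrow x\to v$ is *d*-connecting.

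## 4 IMPLICATIONS FOR RELATIONAL CAUSAL MODELS

### 4.1 COMPLETENESS OF RELATIONAL D-SEPARATION

Call $\Theta$ *synergistic* if, for all sizes of the terminal sets, each mechanism is synergistic as a function of the individual values in those sets. Every finite-valued RCM structure has such a parametrization. For instance, take all continuation ratios equal to
$$2^{-1-\sum_j(K_j-z_j)}, \tag{3}$$
where the sum runs over all entries of all the multisets.

**Corollary 2.** *If $\Theta$ is synergistic, then $p_{\Theta\sigma}$ is faithful to $GG_{\mathcal M\sigma}$ for every skeleton $\sigma$, and*
$$(\mathbf U\perp\mathbf V\mid\mathbf W)_{\Theta}\iff(\mathbf U\perp\mathbf V\mid\mathbf W)_{\mathcal M}.$$
*Hence, for any fixed finite domains with at least two values each, a relational CI statement holds under all parametrizations of $\mathcal M$ if and only if it is a relational d-separation.*

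*Proof.* When dependency paths are intersectable, one ground variable may fill several arguments of a mechanism. Identifying arguments preserves both $\mathcal F$ and strict monotonicity. So $p_{\Theta\sigma}$ is synergistic and Theorem 1 applies. A variable in both $\mathbf U|_o$ and $\mathbf V|_o$ but outside $\mathbf W|_o$ also gives dependence, since $p_{\Theta\sigma}$ has full support. The last statement follows from (3) and the soundness of *d*-separation. ∎

Apply this to the counterexample of Lee and Honavar (2015, Section 4.1). With (3), we obtain an RCM that is faithful to all its ground graphs and has a CI relation that its AGG misses. The loss they found cannot be removed by assuming faithfulness at the ground level.

### 4.2 AGGREGATORS AND FAITHFULNESS

Mechanisms are often specified by tables. Each dependency has an *aggregator* $\gamma$, a function on multisets. The parameters $\Theta$ contain one row, a distribution of $Y$, for each attribute class $Y$ and each tuple of aggregates. "Almost every $\Theta$" refers to drawing the rows independently from distributions with densities.

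**Definition 3.** An aggregator $\gamma$ *detects* a pair $(a,a')$ of distinct values if its value on a multiset over $\{a,a'\}$ determines whether $a'$ occurs. It *saturates* if for every value $a$ there is $n_a\ge0$ such that $\gamma$, applied to $n_a$ copies of $a$ and one further value $x$, does not depend on $x$.

Give the empty multiset an aggregate of its own. Then the mean detects every pair, and the sum detects the pairs $(0,a')$. The maximum detects the pairs with $a<a'$, and the minimum those with $a>a'$. The mode and the median saturate, with $n_a=2$.

**Theorem 2.**

*(a) Suppose that each attribute class of $\mathcal M$ has a pair of values detected by all aggregators applied to that class. Then almost every $\Theta$ is faithful on all skeletons simultaneously.*

*(b) Let $\mathcal M$ be a chain $X\to Y\to Z$ over three entity classes and two many-to-many relationship classes. If the aggregator of $X$ saturates, there is a skeleton on which no $\Theta$ is faithful.*

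*Proof.* See Appendix. ∎

The failure in (b) is a context-specific independence (Boutilier et al., 1996) that occurs, at varying places, in every context.

**Corollary 3.** *Let all attributes be binary. Consider the aggregator that maps $n$ values, of which $k$ are ones, to $(n,\gamma_n(k))$, where $\gamma_n$ is nondecreasing. Every RCM that uses this aggregator throughout has a parametrization faithful on all skeletons if and only if*
$$\gamma_n(0)<\gamma_n(1)\ \text{ for all }n\ge1,\qquad\text{or}\qquad\gamma_n(n-1)<\gamma_n(n)\ \text{ for all }n\ge1 .$$

*Proof.* The two alternatives say that the aggregator detects $(0,1)$ and $(1,0)$, respectively. If both fail, it saturates. ∎

### 4.3 FAITHFULNESS WITH A MARGIN

Faithfulness on each skeleton still allows a dependence to become arbitrarily weak as the skeleton grows around it. A quantitative form of synergy excludes this.

**Definition 4.** A binary network is *$\delta$-synergistic*, for $\delta>0$, if for every vertex $i$:

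- $\delta\le f_i\le1-\delta$;
- raising any one parent multiplies $f_i$ by at least $1+\delta$;
- every elementary cross ratio of $f_i$ in two parents is at least $1+\delta$.

**Theorem 3.** *Consider a $\delta$-synergistic network whose directed paths have at most $h$ vertices. If $u$ and $v$ are joined by a path with $L\ge1$ edges that is d-connecting given $W$, then*
$$\operatorname{Cov}(Z_u,Z_v\mid Z_W=\mathbf 1)\ \ge\ \big(\delta^{|W|+2}/4\big)^{(h+4)(L+2)} .$$

*Proof.* See Appendix. ∎

The conditioning event has probability at least $\delta^{|W|}$. In a ground graph, $h$ is at most the number of attribute classes. Now fix a synergistic binary $\Theta$ whose elementary cross ratios all exceed 1, and bound the size of the terminal sets of the dependencies. Only finitely many ground mechanisms occur, so one $\delta$ serves all skeletons within that bound.

**Weaker Faithfulness Conditions.** Lee and Honavar (2015) base structure learning on the adjacency-faithfulness and orientation-faithfulness of Ramsey et al. (2006). On a ground graph, these conditions concern *d*-connecting paths with $L=1$ and $L=2$. For the models just described, both hold with a margin that depends only on $\delta$, $h$ and $|W|$.

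## 5 CONCLUDING REMARKS

A condition that can be checked on each mechanism separately guarantees faithfulness on every directed acyclic graph. Because it has no exceptional parameters, it is unaffected by parameter sharing. It shows that the faithfulness assumption of relational causal discovery can be met in every finite-valued RCM, and that relational *d*-separation captures exactly the CI relations that the structure entails.

Our results concern the joint distribution of the ground variables. They do not cover tests that pool aggregated values across base items, or continuous attributes. Theorem 3 does not cover noisy-OR gates with several parents, whose cross ratios equal 1. Logistic mechanisms can be unfaithful even with positive weights, as Example 3 shows. We leave open whether logistic RCMs are faithful for almost all shared weights and intercepts.

## APPENDIX

**Proof of Lemma 1.** Since $g\in\mathcal F$, the function $r$ is nonnegative and nondecreasing, and so is $\rho$. If $r_d=0$, then $\tilde g=g_0=g_1$ at all four points and the lemma holds. Assume $r_d>0$, and put
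$$f^*=\frac{f_bf_c}{f_d},\qquad r^*=\frac{(1+r_b)(1+r_c)}{1+r_d}-1,\qquad D=(\rho_d-\rho_b)(\rho_d-\rho_c).$$
Then $0<f^*\le f_a<1$ and $\operatorname{cr}(g_0)(1+r_a)=\operatorname{cr}(g_1)(1+r^*)$. Therefore
$$\begin{aligned}\operatorname{cr}(g_0)(1+\rho_a)&\ge\operatorname{cr}(g_0)(1+f^*r_a)\\&=(1-f^*)\operatorname{cr}(g_0)+f^*(1+r^*)\operatorname{cr}(g_1)\\&\ge\min\{\operatorname{cr}(g_0),\operatorname{cr}(g_1)\}\,(1+f^*r^*).\end{aligned}\tag{4}$$
Direct expansion gives
$$r^*=\frac{r_br_c}{r_d}-\frac{(r_d-r_b)(r_d-r_c)}{r_d(1+r_d)} .$$
We have $0\le f_b(r_d-r_b)\le\rho_d-\rho_b$, and likewise for $c$. Hence
$$f^*r^*\ge\frac{\rho_b\rho_c}{\rho_d}-\frac{D}{\rho_d(1+r_d)} .$$
Using the identity $(1+\rho_b\rho_c/\rho_d)(1+\rho_d)=(1+\rho_b)(1+\rho_c)+D/\rho_d$, we obtain
$$\begin{aligned}(1+f^*r^*)(1+\rho_d)&\ge(1+\rho_b)(1+\rho_c)+\frac D{\rho_d}\Big(1-\frac{1+\rho_d}{1+r_d}\Big)\\&=(1+\rho_b)(1+\rho_c)+\frac{(1-f_d)D}{f_d(1+r_d)} .\end{aligned}\tag{5}$$
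Since $\operatorname{cr}(\tilde g)=\operatorname{cr}(g_0)\operatorname{cr}(1+\rho)$, inequalities (4) and (5) give (1). If $\operatorname{cr}(g_0)>1$, the middle line of (4) strictly exceeds $1+f^*r^*$, and (5) gives $\operatorname{cr}(\tilde g)>1$. ∎

**Proof of Lemma 2.** First let $K=1$, and use the notation of Lemma 1. Since $g$ depends on $y$, (F2) gives $r(\mathbf K)>0$.

(a) The function $\tilde g=g_0(1+\rho)$ is nondecreasing. It is log-supermodular by (1).

(b) Let $d=\mathbf K$, and let $b$ be $d$ with $z_j$ set to 0. If $g$ depends on $z_j$, then $g_1(d)>g_1(b)$ by (F2), so
$$\tilde g(d)\ge(1-f_b)g_0(d)+f_b\,g_1(d)>\tilde g(b). \tag{6}$$
If $f$ depends on $z_j$, then $f_d>f_b$. As $r_d>0$, we get $\rho_d>\rho_b$, and again $\tilde g(d)>\tilde g(b)$.

(c) In the blocks $(V_1,V_2)$, take $b=(\mathbf 0,\mathbf K)$ and $c=(\mathbf K,\mathbf 0)$. Then $\operatorname{cr}(\tilde g)=1$. Lemma 1 gives $\operatorname{cr}(g_0)=1$ and, after possibly exchanging the blocks, $\rho_c=\rho_d$. As $r_d>0$, this forces $f_c=f_d$ and $r_c=r_d$. By (F2), $f$ does not depend on $V_2$. Moreover,
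$$\frac{g(a,0)\,g(d,1)}{g(b,0)\,g(c,1)}=\operatorname{cr}(g_0)\,\frac{1+r_d}{1+r_c}=1,$$
so $g$ splits along $(V_1\cup\{y\},V_2)$ by (F1).

For $K\ge2$ we use induction, merging the two highest values. Put $r=g(\cdot,K)/g(\cdot,K-1)-1$, and define
$$g'(\cdot,y)=g(\cdot,y)\quad(y\le K-2),\qquad g'(\cdot,K-1)=g(\cdot,K-1)(1+f_Kr).$$
Then $\tilde g$ is the average of $g'$ under the continuation ratios $f_1,\dots,f_{K-1}$.

Every slice $g'(\cdot,y)$ belongs to $\mathcal F$, the last one by Lemma 1. The ratios of consecutive slices are at least 1 and nondecreasing, the last one being
$$\frac{g'(\cdot,K-1)}{g'(\cdot,K-2)}=\frac{g(\cdot,K-1)}{g(\cdot,K-2)}\,(1+f_Kr). \tag{7}$$
Hence $g'\in\mathcal F$. It depends on $y$, because $g(\mathbf K,K)>g(\mathbf K,0)$ and $f_K>0$. By (6), applied to the two highest values, it depends on each $z_j$ on which $g$ depends. So (a) and (b) follow by induction.

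For (c), induction shows that $g'$ splits along $(V_1\cup\{y\},V_2)$ and that $f_1$ does not depend on $V_2$. In particular, (7) does not depend on $V_2$. Its two factors are positive and nondecreasing, so neither depends on $V_2$. Since $f_K>0$ and $r\ge0$ are nondecreasing, $r$ does not depend on $V_2$ either. Thus no ratio of consecutive slices of $g$ depends on $V_2$, and $g(\cdot,0)=g'(\cdot,0)$ splits. So $g$ splits as required. ∎

**Proof of Theorem 2.** (a) In each attribute class, rename the detected pair $(a,a')$ as $(1,0)$. Fix a skeleton and vertices $u,v$ that are *d*-connected given $W$. The expression
$$p(Z_u{=}1,Z_v{=}1,Z_W{=}\mathbf 1)\,p(Z_W{=}\mathbf 1)-p(Z_u{=}1,Z_W{=}\mathbf 1)\,p(Z_v{=}1,Z_W{=}\mathbf 1)$$
is a polynomial in finitely many rows of $\Theta$, and it vanishes under CI. There are countably many skeletons and queries. So it suffices to show that the polynomial is nonzero at one point of the product of closed simplices.

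By detection, we can choose rows supported on $\{0,1\}$ such that $f_i=(1+\prod_{j\in\mathrm{pa}(i)}z_j)/4$ at every vertex. Restrict to the ancestors of $\{u,v\}\cup W$, and fix all parents in $W$ at 1. Each $f_i$ belongs to $\mathcal F$ and depends on all its free parents, and any two of these interact.

Apply Lemma 3 to the free vertices, with $g=\prod_{w\in W}f_w$, $A=1+z_u$ and $B=1+z_v$. The polynomial equals $E[g]E[gAB]-E[gA]E[gB]$. If it vanished, a partition would separate $u$ from $v$, with no edge between free vertices crossing it and with the free parents of each $w$ on one side. The *d*-connecting path makes this impossible.

(b) Take a set $\Omega$ of $\sum_a n_a$ instances of $X$, and list all its subsets as $T_1,\dots,T_N$. Since the relationship classes are many-to-many, there is a skeleton whose ground graph consists of
$$x_{t-1}\to y_t\to z_t\leftarrow y_t'\leftarrow x_t\qquad(1\le t\le N),$$
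where $x_0,\dots,x_N\notin\Omega$, together with the edges from $T_t$ to $y_t$. Given $W=\Omega\cup\{z_1,\dots,z_N\}$, the vertices $x_0$ and $x_N$ are *d*-connected.

Fix any values of $W$ with positive probability. Some value $a$ occurs at least $n_a$ times in $\Omega$, so some $T_t$ consists of exactly $n_a$ variables with value $a$. The mechanism of $y_t$ then ignores $x_{t-1}$. The conditional distribution factorizes at that edge, so $x_0$ and $x_N$ are independent. This holds for all such values of $W$ and for every $\Theta$. ∎

**Proof of Theorem 3.** Restrict to the ancestors of $\{u,v\}\cup W$, and fix all parents in $W$ at 1. As in Lemma 3, eliminate the free vertices in reverse topological order from
$$g^*=(1+z_u)^{\alpha}(1+z_v)^{\alpha'}\prod_{w\in W}f_w .$$
Put $M=4\delta^{-|W|}$ and $\kappa=\delta^2/M$. Every intermediate function $g$ takes values in $[\delta^{|W|},4]$. So at each step $1+\rho\le1+r\le M$.

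Define the *influence* of $j$ as the least value of $g(d)/g(b)-1$, where $b$ is $d$ with variable $j$ lowered. Define the *link* between $j$ and $k$ as the least elementary cross ratio in $j,k$, minus 1. In both minima the upper point $d$ is required to have $\alpha=\alpha'=1$.

Consider the elimination of a vertex $y$. Influences of the remaining variables do not decrease, by the first inequality in (6). Links between them do not decrease, by (1). For $b,d$ as above,
$$\rho_d-\rho_b=(f_d-f_b)r_d+f_b(r_d-r_b),$$
and both terms are nonnegative. Hence
$$\rho_d-\rho_b\ge\delta\operatorname{link}(j,y),\qquad\text{and}\qquad\rho_d-\rho_b\ge\delta^2\operatorname{influence}(y)\ \text{ if } j\to y. \tag{8}$$

Since $\tilde g(d)/\tilde g(b)\ge1+(\rho_d-\rho_b)/M$, each free parent of $y$ afterwards has influence at least $\kappa\cdot\operatorname{influence}(y)$. Initially $u$, $v$ and the free parents of $W$ have influence at least $\delta\ge\kappa$. Every free vertex has a directed path of at most $h$ free vertices to one of these. So every vertex has influence at least $\kappa^h$ when it is eliminated.

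Now take the *d*-connecting path. Replace each collider in $W$ by a link between its two neighbors, and attach $\alpha$ to $u$ and $\alpha'$ to $v$ by links. The resulting path has at most $L+2$ edges. Let the *strength* of a link be its value, and the strength of a network edge be $\kappa^{h+1}$. All initial strengths are at least $\kappa^{h+1}$.

When a vertex $y$ on this path is eliminated, it has no remaining children. So each of its two path edges is a link or comes from a parent. Let their strengths be $e$ and $e'$. By (8), the two differences of $\rho$ in (1) are at least $\delta e$ and $\delta e'$. By (1), the two neighbors of $y$ acquire a link of at least
$$(\delta/M)^3ee'\ge\kappa^3ee' .$$
Replace the two edges by this link.

After at most $L+1$ replacements, only the link between $\alpha$ and $\alpha'$ remains. It is at least
$$\kappa^{(h+1)(L+2)+3(L+1)}\ge\kappa^{(h+4)(L+2)} .$$
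This link equals $\operatorname{Cov}(Z_u,Z_v\mid Z_W=\mathbf 1)$ divided by the conditional means of $1+Z_u$ and $1+Z_v$. Both means are at least 1, and the bound follows. ∎
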